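\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Truthful opinion exchange and network rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who must agree on a payoff function before sharing the value of a coalition have a reason to lie while they exchange opinions. In this paper, we determine the networks on which this reason can be removed with no payments and no cost of lying. We consider payoffs that are linear in the agreed opinion, deviations by one player, and deterministic differentiable protocols of finite length in which each player influences the result in every direction except that of her own interest. Such a protocol can be truthful and reach consensus if and only if the network is strongly connected and rigid, in a sense that extends the parallel rigidity of frameworks. Necessity holds for nonlinear protocols with arbitrary memory, while memoryless linear updates are sufficient. For the Shapley value with $n\geq4$ players and private links, rigidity means that the underlying graph is 2-connected and is not a cycle. Under isotropic Gaussian noise, the consensus can be made as accurate, in the minimax sense, as any centralized truthful mechanism. On connected rigid undirected networks, one explicit time-invariant rule converges to this consensus.
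\end{abstract}

\section{Introduction}

Consensus algorithms \cite{degroot} are a standard way of fusing information held by many agents. Often the agents have a stake in the result. Founders who estimate each other's contributions are also fixing their equity, and firms that estimate the savings from a joint project are also fixing their bills. An ordinary consensus algorithm lets any one of them move the result as far as she likes.

Jiang, Roozbehani and Dahleh \cite{jiang} modeled this situation as a coalitional game with opinion exchange. Their players average opinions about the sub-coalition payoff function over a network and are paid the Shapley value of the result. If lying carries a quadratic disutility, and risk aversion is proportional to influence, there is an equilibrium in which everybody lies and the lies cancel. Their paper ends by asking for a communication topology and a rule under which the players tell the truth. That is the question studied here.

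Other work has approached strategic consensus in several ways. One paper \cite{ebrahimi} computes the distortion of the consensus when lies are costly, and another \cite{munif} derives the exaggerated or quantized messages that strategic speakers send. The mechanisms of \cite{tanaka,zhong} make distributed algorithms incentive compatible, but they need an authority that collects taxes. Resilient algorithms \cite{sundaram} correct corrupted messages on well-connected graphs, but cannot stop a player from misstating her initial opinion. Without money, it is known what a central planner can do. She can divide a dollar so that no report affects the reporter's share \cite{declippel}, or listen to an expert only in directions orthogonal to his bias \cite{battaglini02,battaglini04,chakraborty}. We use this idea throughout. On a network it is not enough, because a player also relays the opinions of others and may tell different things to different neighbors. The closest network result that we know is due to Renou and Tomala \cite{renou}. They characterize, by strong connectivity and weak 2-connectivity, the networks over which encoded reports can be carried to a trusted designer without harming incentives, assuming either independent private values or a worst outcome that can serve as a punishment. In our problem the players must reach the agreement themselves, and there is no such punishment.

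We show that, for differentiable protocols in which every player has as much influence as truthfulness permits, the answer is geometric. Give each player a line parallel to the gradient of her payoff, and call the network rigid if lines that meet within every conversation must all pass through one point. Truthful consensus is possible exactly on the strongly connected rigid networks. This has three consequences for the Shapley value. First, with private links and $n\geq4$ players, a ring admits no such protocol, while a one-way ring with a single chord does. Second, if each statement is heard by all of the speaker's neighbors, as in \cite{jiang}, every connected undirected network with $n\geq3$ admits one. Third, for equally precise Gaussian opinions, truthfulness multiplies the mean squared error of the shares by exactly $(n-1)/(n-2)$. Parallel rigidity \cite{whiteley}, its Laplacian \cite{zhao}, matrix-weighted consensus \cite{trinh} and a link between rigidity and intersecting lines \cite{raz} are all known. To our knowledge, their connection with incentives in opinion exchange is new.

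The paper proceeds as follows. Section II sets up the model, and Proposition \ref{prop:minimax} identifies the most accurate truthful fusion of opinions. Section III proves the characterization, Theorem \ref{thm:main}. In the same section, Theorem \ref{thm:shapley} and Proposition \ref{prop:generic} turn it into graph conditions, and Proposition \ref{prop:core} treats the stability of the coalition. Section IV gives the time-invariant rule in Theorem \ref{thm:stationary} and bounds its speed. Section V discusses applications, and Section VI concludes.

\section{Coalitional games and communication models}

\subsection{Notations and definitions}

Let $N=\{1,\dots,n\}$. Player $i$ holds an opinion $v_i\in\R^m$, and $V=(v_1,\dots,v_n)$ is called a profile. If the outcome of the exchange is $\hat v\in\R^m$, she receives a constant plus $d_i^\top\hat v$. We call $d_i$ her \emph{interest}. Throughout, the interests are commonly known, nonzero, and not all parallel, so $m\geq2$. Let $P_i$ be the orthogonal projection onto $d_i^\perp$.

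\begin{defn*}
{[}Network{]} A network is a finite set $\mathcal C$ of channels. A channel $c$ has a speaker $s(c)\in N$ and a nonempty set of listeners $L(c)\subseteq N\setminus\{s(c)\}$, who all hear the same message. The speaker and the listeners are the members of $c$. The network is strongly connected if the digraph with arcs $s(c)\to i$, $i\in L(c)$, is. The \emph{meeting graph} $\Gamma$ is the undirected graph joining any two members of a common channel.
\end{defn*}

A digraph gives a network in two standard ways. With \emph{private links}, every arc is a channel. With \emph{public statements}, every player has one channel, heard by all her out-neighbors. An undirected edge counts as two arcs.

\begin{defn*}
{[}Pool{]} A pool is a linear map $TV=\sum_iT_iv_i$, where the $m\times m$ matrices $T_i$ sum to $I$. It is \emph{impartial} if $d_i^\top T_i=0$ for every $i$.
\end{defn*}

\subsection{Coalitional game}

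The leading example is that of \cite{jiang}. An opinion is a payoff function with $v(\emptyset)=0$ and $v(N)=1$, listed as a vector of length $m=2^n-2$. Player $i$ receives the Shapley value
\[
\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\big(v(C\cup\{i\})-v(C)\big),
\]
which we write as $\phi_i(v)=\frac1n+d_i^\top v$. We call these $d_i$ the \emph{Shapley interests}, and take $n\geq3$.

The shares sum to one, so $\sum_id_i=0$. Additive games produce every vector of shares with sum one, so the $d_i$ span a space $D$ of dimension $n-1$. Hence any $n-1$ of them are linearly independent. By symmetry they have a common squared length $\alpha$, and $d_i^\top d_j=-\alpha/(n-1)$ for $i\neq j$. It follows that
\begin{equation}
\sum_id_id_i^\top=\frac{\alpha n}{n-1}\,\Pi_D,\label{eq:frame}
\end{equation}
where $\Pi_D$ is the orthogonal projection onto $D$.

\subsection{Opinion consensus}

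In a \emph{protocol} of length $K$, player $i$ has a state $\mu_i[k]$ in a Euclidean space of any finite dimension. Her first state is her opinion $v_i[0]$, and her last state is her final opinion $v_i[K]\in\R^m$. At step $k$, channel $c$ carries a vector $x_c[k]$, which is a function of $\mu_{s(c)}[k]$. The state $\mu_i[k+1]$ is a function of $\mu_i[k]$ and the messages that $i$ hears. The outcome is $\hat v=A(V[K])$, where the \emph{settlement rule} $A$ satisfies $A(w,\dots,w)=w$. It matters only if the final opinions differ, and in \cite{jiang} it is a weighted average. All these functions are chosen by the designer and may depend on $k$. They are assumed deterministic and differentiable.

\begin{defn}
A protocol \emph{reaches consensus} if honest play always ends with all final opinions equal to a common value $g(V[0])$. It is \emph{truthful} if, at every initial profile, no player $j$ can increase $d_j^\top\hat v$ by changing her messages and her final opinion while the others are honest. A protocol that reaches consensus is \emph{inclusive} if, at some profile, every $\partial g/\partial v_i$ has rank $m-1$.
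\end{defn}

Truthfulness forces $d_i^\top\partial g/\partial v_i=0$, so $m-1$ is the largest possible rank. Inclusiveness rules out protocols in which a small committee decides and the others copy.

The protocols that we construct are \emph{linear rules}. The state is the opinion itself, the honest message is $x_c[k]=v_{s(c)}[k]$, and
\begin{equation}
v_i[k+1]=v_i[k]+\sum_{c:\,i\in L(c)}W_{ic}[k]\big(x_c[k]-v_i[k]\big)\label{eq:linear}
\end{equation}
with $m\times m$ weights $W_{ic}[k]$. Scalar weights lead to pools $T_i=t_iI$, which are never impartial.

Before asking which networks work, we identify the best consensus to aim for. Given $\tau_1,\dots,\tau_n>0$, set
\begin{equation}
M=\Big(\sum_i\tau_iP_i\Big)^{-1},\qquad T_i^*=\tau_iP_iM.\label{eq:pool}
\end{equation}
The inverse exists because the interests are not all parallel. The pool $T^*$ is impartial, and the range of $T_i^*$ is $d_i^\perp$.

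\begin{prop}
\label{prop:minimax}
Suppose the opinions $v_i\sim\mathcal N(v,\sigma_i^2I)$ are independent samples around a ground truth $v\in\R^m$, and let $\tau_i=\sigma_i^{-2}$. Let $\Pi$ be the orthogonal projection onto any subspace containing all the $d_i$. If $g$ is a measurable map from profiles to outcomes under which no player can ever gain by misreporting, then
\[
\sup_v\E\|\Pi(g(V)-v)\|^2\geq\tr(\Pi M).
\]
For $g=T^*$, the expectation equals $\tr(\Pi M)$ at every $v$.
\end{prop}

\begin{proof}
We adapt the information inequality method of \cite{hodges}. Note that $\Pi$ commutes with every $P_i$ and with $M$. The error $\varepsilon=\Pi(T^*V-v)$ has mean zero, and
\[
\E\|\varepsilon\|^2=\sum_i\tau_i\tr(\Pi P_iM^2)=\tr(\Pi M).
\]
Now let $g$ have a finite supremum. Its bias $b(v)=\E\,\Pi(g-v)$ is bounded and smooth. Put $Q_i=\tau_i\E[\Pi g\,(v_i-v)^\top]$. Differentiating the Gaussian density gives $\sum_iQ_i=\Pi+\partial b/\partial v$.

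Player $i$ gains neither by reporting $v_i'$ in place of $v_i$ nor by the reverse, so $d_i^\top g$ does not depend on $v_i$. Hence $d_i^\top Q_i=0$, that is, $P_iQ_i=Q_i$. Therefore
\[
\E[\varepsilon^\top\Pi(g-v)]=\sum_i\tr(MP_iQ_i)=\tr(\Pi M)+\operatorname{div}(Mb).
\]
Expanding $\E\|\Pi(g-v)-\varepsilon\|^2\geq0$, we obtain
\[
\E\|\Pi(g-v)\|^2\geq\tr(\Pi M)+2\operatorname{div}(Mb).
\]
By the divergence theorem, the average of $\operatorname{div}(Mb)$ over a ball of radius $r$ is $O(1/r)$. Let $r\to\infty$.
\end{proof}

For the Shapley interests and $\sigma_i=\sigma$, equation \eqref{eq:frame} gives
\begin{equation}
M=\frac{\sigma^2}{n}\Big(\frac{n-1}{n-2}\,\Pi_D+I-\Pi_D\Big).\label{eq:M}
\end{equation}
It also shows that the total squared error of the shares is proportional to $\|\Pi_D(\hat v-v)\|^2$. The plain average of honest opinions has covariance $\sigma^2I/n$. Thus the minimax cost of truthfulness is the factor $(n-1)/(n-2)$.

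\section{Truthful consensus with strategic players}

\subsection{Rigid networks}

\begin{defn}
A network is \emph{rigid} if the following holds for every family of lines $\ell_i=y_i+\R d_i$, $i\in N$, in $\R^m$. If the lines of the members of each channel have a common point, then all $n$ lines have a common point.
\end{defn}

We need this condition in a dual form. For $S\subseteq N$, let $Z(S)$ be the space of all $z\in(\R^m)^n$ such that
\[
d_i^\top z_i=0\ \ \forall i,\qquad\sum_iz_i=0,\qquad z_i=0\ \ \forall i\notin S.
\]
Write $Z(c)$ when $S$ is the set of members of $c$, and let $F=\sum_cZ(c)\subseteq Z(N)$.

\begin{lem}
\label{lem:dual}
A network is rigid iff $F=Z(N)$.
\end{lem}

\begin{proof}
The orthogonal complement of an intersection is the sum of the complements. Hence $y\in Z(S)^\perp$ iff there is a $w$ with $y_i\in w+\R d_i$ for all $i\in S$. This says that the lines $\ell_i$, $i\in S$, have a common point. Rigidity therefore means $\bigcap_cZ(c)^\perp\subseteq Z(N)^\perp$, which is $Z(N)\subseteq F$.
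\end{proof}

\subsection{A conservation law for truthful protocols}

Fix a protocol, an initial profile, and a direction $\delta V[0]$. Let $\delta\mu_i[k]$ and $\delta x_c[k]$ be the derivatives of the honest states and messages in this direction. Let $J_i[k]$ be the derivative of the outcome with respect to $\mu_i[k]$, at the honest run, when play is honest from step $k$ on. The vector
\[
z_i[k]=J_i[k]\,\delta\mu_i[k]
\]
is the part of the change in the outcome that player $i$ holds at step $k$. Truthfulness restricts how these parts can be passed around.

\begin{lem}
\label{lem:conserve}
In a truthful protocol, whether or not it reaches consensus, $z[K]-z[0]\in F$.
\end{lem}

\begin{proof}
Player $i$ can add any vector to her state at step $k$ and continue honestly. Adding zero is optimal, so $d_i^\top J_i[k]=0$ for $0\leq k\leq K$. Fix $k<K$, and for $i\in L(c)$ define
\[
H_{ic}=J_i[k+1]\frac{\partial\mu_i[k+1]}{\partial x_c[k]}.
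\]
Then $d_i^\top H_{ic}=0$. The speaker of $c$ can add any vector to $x_c[k]$ and change nothing else, so also $d_{s(c)}^\top\sum_{i\in L(c)}H_{ic}=0$. Define $f^c$ by
\[
f_i^c=H_{ic}\,\delta x_c[k]\ \ (i\in L(c)),\qquad f_{s(c)}^c=-\sum_{i\in L(c)}f_i^c,
\]
with all other entries zero. We have just shown that $f^c\in Z(c)$.

Let $R_i$ be the partial derivative of $\mu_i[k+1]$ with respect to $\mu_i[k]$. The chain rule, applied first to $\delta\mu_i[k+1]$ and then to $J_i[k]$, gives
\begin{align*}
z_i[k+1]&=J_i[k+1]R_i\,\delta\mu_i[k]+\sum_{c:\,i\in L(c)}f_i^c,\\
z_i[k]&=J_i[k+1]R_i\,\delta\mu_i[k]-\sum_{c:\,s(c)=i}f_i^c.
\end{align*}
Hence $z[k+1]-z[k]=\sum_cf^c\in F$. Sum over $k$.
\end{proof}

\subsection{Constructing a truthful exchange}

Under honest play, one step of \eqref{eq:linear} is a linear map $\Phi$ on profiles that fixes every constant profile. Call the step \emph{safe from $T$ to $T'$} if $T$ and $T'$ are impartial pools, $T'\Phi=T$, and
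\begin{equation}
d_{s(c)}^\top B_c=0\ \ \forall c,\quad\text{where }B_c=\sum_{i\in L(c)}T_i'W_{ic}.\label{eq:safe}
\end{equation}
If only one channel $c$ has nonzero weights, \eqref{eq:safe} follows from the other requirements, because $T'\Phi=T$ then gives $B_c=T_{s(c)}-T'_{s(c)}$.

\begin{lem}
\label{lem:safe}
Suppose step $k$ of a linear rule is safe from $T[k]$ to $T[k+1]$ for $0\leq k<K$, and the settlement rule is $T[K]$. If all players other than $j$ are honest, then $d_j^\top\hat v=d_j^\top T[0]V[0]$ whatever $j$ does. In particular, the rule is truthful.
\end{lem}

\begin{proof}
Let $v_j[k]$ be the opinion that \eqref{eq:linear} computes from the messages $j$ actually hears. Let $u_c[k]=x_c[k]-v_j[k]$ be her lie on her channel $c$. Then
\[
T[k+1]V[k+1]=T[k]V[k]+\sum_{c:\,s(c)=j}B_c[k]u_c[k].
\]
By \eqref{eq:safe}, $d_j^\top T[k]V[k]$ is constant in $k$. A false final opinion does not change it either, since $d_j^\top T_j[K]=0$.
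\end{proof}

It remains to reach consensus by safe steps. Fix a pool $T^*$ of the form \eqref{eq:pool}, and let $X=\{V:T^*V=0\}$. Every profile is the sum of the constant profile with value $T^*V$ and an element of $X$, and $\dim X=m(n-1)$. Let $X_c$ consist of the profiles in $X$ that vanish outside the members of $c$. Call $U=(u_1,\dots,u_n)\in X_c$ \emph{regular} if $u_{s(c)}\neq0$ and $u_i\neq u_{s(c)}$ for all $i\in L(c)$.

A channel carries information in one direction only. The next lemma shows that its members can still shift their opinions jointly, by an amount that only the speaker knows.

\begin{lem}
\label{lem:move}
Let $c$ have speaker $j$, and let $U\in X_c$ be regular. Suppose $j$ listens to a channel $c'$ with speaker $h$. For every $a\in\R^m$, the map
\begin{equation}
V\mapsto V+\big(a^\top(v_h-v_j)\big)U\label{eq:move}
\end{equation}
is the composition of three consecutive safe steps that begin and end at $T^*$.
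\end{lem}

\begin{proof}
By regularity, there is a vector $b$ orthogonal neither to $u_j$ nor to any $u_j-u_i$, $i\in L(c)$. Scale it so that $b^\top u_j=1$. Then $b^\top u_i\neq1$, so $S_i=I-u_ib^\top$ is invertible for $i\in L(c)$. Put $S_i=I$ for $i\notin L(c)$.

Let $\Psi$ be the step that uses only $c$, with $W_{ic}=u_ib^\top$. It fixes $v_j$ and multiplies each $v_i-v_j$ by $S_i$. Hence $\Psi^{-1}$ is also a step on $c$, with $W_{ic}=I-S_i^{-1}$. Let $T'=T^*\Psi$. Since $\sum_{i\in L(c)}T_i^*u_i=-T_j^*u_j$, we have
\[
T_j'=T_j^*(I-u_jb^\top),\qquad T_i'=T_i^*S_i\ \ (i\neq j).
\]
So $T'$ is an impartial pool, and $T_j'u_j=0$.

Let $\Theta$ be the step whose only nonzero weight is $W_{jc'}=u_ja^\top S_h$. It moves only $v_j$, along $u_j$, so $T'\Theta=T'$. Thus $\Psi^{-1}$, $\Theta$ and $\Psi$ are safe along the sequence $T^*,T',T',T^*$.

After $\Psi^{-1}$, the difference between the opinions of $h$ and $j$ is $S_h^{-1}(v_h-v_j)$. So $\Theta$ adds $\big(a^\top(v_h-v_j)\big)u_j$ to the opinion of $j$. Finally, $\Psi$ maps the profile with $u_j$ in position $j$ and zeros elsewhere to $U$. Therefore $\Psi\Theta\Psi^{-1}$ is the map \eqref{eq:move}.
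\end{proof}

We call a map of the form \eqref{eq:move} a \emph{move}. Moves map $X$ into $X$ and fix constant profiles.

\begin{lem}
\label{lem:steer}
On a strongly connected rigid network, for every nonzero $V\in X$ there is a composition of at most $n|\mathcal C|$ moves that maps $V$ to zero.
\end{lem}

\begin{proof}
Let $\kappa^i$ be a nonzero profile whose $i$th entry lies in $\ker T_i^*$ and whose other entries vanish. It belongs to $X_c$ whenever $i$ is a member of $c$.

First, we show that $V\in\sum_cX_c$. The vector $(T_i^*v_i)_i$ lies in $Z(N)$, so by Lemma \ref{lem:dual} it equals $\sum_cf^c$ with $f^c\in Z(c)$. Since $T_i^*$ has range $d_i^\perp$, there are $U^c\in X_c$ with $T_i^*u_i^c=f_i^c$. The remainder $V-\sum_cU^c$ is a combination of the $\kappa^i$, and every player is a member of some channel. This proves the claim.

A nonzero element of $X$ is not constant. So some channel $c_0$ has a speaker $j_{-1}$ and a listener $j_0$ whose opinions in $V$ differ. Choose a closed walk $j_0,j_1,\dots,j_R=j_0$ through channels $c_1,\dots,c_R$, with $s(c_t)=j_{t-1}$ and $j_t\in L(c_t)$, that uses every channel. Visiting the channels one by one, with $c_0$ last, gives $2\leq R\leq n|\mathcal C|$. By the claim, the affine space
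\[
\mathcal A=\Big\{(U^1,\dots,U^R):U^t\in X_{c_t},\ \sum_tU^t=-V\Big\}
\]
is nonempty. Put $V^t=V+U^1+\dots+U^t$. We want a point of $\mathcal A$ at which

1. every $U^t$ is regular in $X_{c_t}$, and

2. $v^t_{j_{t-1}}\neq v^t_{j_t}$ for $1\leq t<R$.

These are finitely many conditions, each requiring an affine function on $\mathcal A$ to be nonzero. It is enough to show that none of these functions is constant. For $1\leq t\leq R$, add $\kappa^{j_t}$ to $U^t$ and subtract it from $U^{t+1}$, where $U^{R+1}$ means $U^1$. This stays in $\mathcal A$. It changes the speaker's entry of $U^{t+1}$ and no other entry of $U^{t+1}$, which settles the conditions in 1. For $t<R$ it changes $v^t_{j_t}$ and not $v^t_{j_{t-1}}$, which settles those in 2.

Take such a point. For $t=1,\dots,R$, apply Lemma \ref{lem:move} with $c=c_t$, $c'=c_{t-1}$, $U=U^t$, and a vector $a$ satisfying $a^\top(v^{t-1}_{j_{t-2}}-v^{t-1}_{j_{t-1}})=1$. This move maps $V^{t-1}$ to $V^t$, and $V^R=0$.
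\end{proof}

\begin{thm}
\label{thm:main}
Let the interests be nonzero and not all parallel. For any network, the following are equivalent.

(a) The network is strongly connected and rigid.

(b) Some deterministic differentiable protocol of finite length reaches consensus and is truthful and inclusive.

(c) For every impartial pool $T$, some truthful linear rule reaches the consensus $TV[0]$ exactly, from every initial profile, in at most $3mn^2|\mathcal C|$ steps.
\end{thm}

\begin{proof}
To see that (c) implies (b), take $T=T^*$.

Assume (b), and work at a profile where every $J_i[0]=\partial g/\partial v_i$ has rank $m-1\geq1$. Every final opinion then depends on every initial opinion, so the network is strongly connected. By truthfulness, the range of $J_i[0]$ is $d_i^\perp$. Given $z\in Z(N)$, we can therefore choose $\delta V[0]$ with $z[0]=z$. The derivative of $g$ in this direction is $\sum_iz_i=0$. Every final state equals $g$, so $\delta\mu_i[K]=0$ for all $i$, and $z[K]=0$. Lemma \ref{lem:conserve} gives $z\in F$, and Lemma \ref{lem:dual} gives (a).

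Assume (a), and let $T$ be an impartial pool. We first find one safe step from $T$ to $T^*$. For every $w\in\R^m$, the vector $((T_i^*-T_i)w)_i$ lies in $Z(N)=F$. Decomposing column by column, we get matrices $E_{ic}$, zero unless $i$ is a member of $c$, with
\[
d_i^\top E_{ic}=0,\qquad\sum_iE_{ic}=0,\qquad\sum_cE_{ic}=T_i^*-T_i.
\]
For $i\in L(c)$, choose $W_{ic}$ with $T_i^*W_{ic}=E_{ic}$. Then $B_c=-E_{s(c)c}$ satisfies \eqref{eq:safe}, and
\begin{align*}
T^*\Phi V&=T^*V+\sum_c\sum_{i\in L(c)}E_{ic}(v_{s(c)}-v_i)\\
&=T^*V-\sum_c\sum_iE_{ic}v_i=TV.
\end{align*}

Next, set $X^0=X$. While $X^r\neq\{0\}$, pick a nonzero element of $X^r$, take the composition of moves that Lemma \ref{lem:steer} provides for it, and let $X^{r+1}\subseteq X$ be the image of $X^r$. The dimension drops each time. So at most $m(n-1)$ such compositions, applied in turn, annihilate $X$. They are chosen in advance and do not depend on the players' opinions. Since they fix constant profiles, they send $V[1]$ to the constant profile with value $T^*V[1]=TV[0]$.

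By Lemma \ref{lem:move}, the whole rule consists of at most $1+3mn(n-1)|\mathcal C|$ safe steps. With settlement rule $T^*$, it is truthful by Lemma \ref{lem:safe}. This proves (c).
\end{proof}

\begin{rem}
The rules in (c) do not rely on an arbiter to deter lies. Suppose $j$ deviates and the others end with a common opinion $w$. Since $d_j^\top\sum_{i\neq j}T_i^*=d_j^\top$, Lemma \ref{lem:safe} shows that $w$ itself gives $j$ exactly her honest payoff. Also, a player's lies leave her payoff unchanged, so any positive cost of lying makes them strictly worse than honesty. No relation between costs and influence is needed.
\end{rem}

\begin{rem}
The proof that (b) implies (a) uses only small deviations near one profile, but it does use differentiability. It says nothing about protocols built on majority votes, on encryption, or on cancelling the deal at the slightest disagreement.
\end{rem}

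\subsection{Which networks are rigid}

Suppose any three interests are linearly independent. If three of the lines $\ell_i$ meet in pairs, the differences of the meeting points are multiples of three independent vectors and sum to zero, so the points coincide. Two of the lines meet in at most one point. Hence the lines of a channel have a common point as soon as they meet in pairs, and rigidity depends only on the meeting graph $\Gamma$.

\begin{thm}
\label{thm:shapley}
Consider the Shapley interests.

(i) For $n\geq4$, a network is rigid iff $\Gamma$ is 2-connected and is not a cycle.

(ii) For $n=3$, no network of private links is rigid.

(iii) For $n\geq3$, every connected undirected graph with public statements is rigid.
\end{thm}

\begin{proof}
(i) Suppose $\Gamma$ is 2-connected and is not a cycle. Take lines that meet along every edge $e$ of $\Gamma$, at a point $p_e$. Consider a cycle of $\Gamma$ with fewer than $n$ vertices. The difference of the points $p_e$ on its two edges at a vertex $i$ is a multiple of $d_i$. These differences sum to zero around the cycle, and the interests involved are independent. So $p_e$ is constant on the cycle. A cycle through all $n$ vertices has a chord, which splits it into two shorter cycles with a common edge, so $p_e$ is constant on it too. In a 2-connected graph any two edges lie on a common cycle. Hence all $p_e$ coincide, and the network is rigid.

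If $\Gamma$ is not 2-connected, there are a player $h$ and a partition of the others into nonempty sets $N_1,N_2$ with no edge between them. Draw the lines of $N_1\cup\{h\}$ through $0$, and the lines of $N_2$ through $d_h$. The lines of each channel have a common point. However, $\ell_h$ meets the lines of $N_1$ only at $0$, and those of $N_2$ only at $d_h$.

If $\Gamma$ is the cycle $1,2,\dots,n$, every channel has two members. Let $p_i=d_1+\dots+d_i$, so that $p_n=p_0=0$, and let $\ell_i$ pass through $p_{i-1}$ and $p_i$. Adjacent lines meet, but $\ell_1\cap\ell_2=\{p_1\}$ and $\ell_2\cap\ell_3=\{p_2\}$ are different.

(ii) For $n=3$, the last construction gives three lines that meet in pairs and have no common point.

(iii) If $i$ and $j$ are adjacent, both are members of the channel of $i$ and of the channel of $j$. Their lines meet in at most one point, so these two channels have the same common point. By connectivity, all channels do.
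\end{proof}

For other interests, the condition is the classical one for frameworks. Suppose the last coordinates of the $d_i$ are nonzero, and rescale so that $d_i=(p_i,1)$ with $p_i\in\R^r$, $r=m-1$. Write $\ell_i=(\tilde p_i,0)+\R d_i$. Then $\ell_i$ meets $\ell_j$ iff $\tilde p_i-\tilde p_j\in\R(p_i-p_j)$. All the lines meet iff $\tilde p_i=a+tp_i$ for some $a\in\R^r$ and $t\in\R$. So, when any three interests are independent, the network is rigid iff every redrawing of $(\Gamma,p)$ with parallel edges is a translation and scaling. This is parallel rigidity, also called bearing rigidity.

\begin{prop}
\label{prop:generic}
Let $m=r+1\geq3$, and let the coordinates of the interests be algebraically independent. Take $r-1$ copies of every edge of $\Gamma$. The network is rigid iff one can select $rn-r-1$ of these copies so that any $k\geq2$ vertices span at most $rk-r-1$ selected copies.
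\end{prop}

\begin{proof}
Any three interests are independent, and the points $p_i$ are generic. By Whiteley's theorem \cite{whiteley}, the stated count characterizes the graphs that are parallel rigid at generic points of $\R^r$.
\end{proof}

For $m=3$ this is Laman's condition for rigidity in the plane. Lov\'asz and Yemini \cite{lovasz} proved that every 6-connected graph satisfies it and that some 5-connected graphs do not. So, with three issues, generic interests and private two-way links, connectivity six always allows a protocol as in Theorem \ref{thm:main}(b), and connectivity five does not always.

\subsection{Stability of the grand coalition}

After the exchange all players hold the same payoff function $\hat v$, so the Bayesian core of \cite{jiang} is the core of $\hat v$. For a coalition $C$, let $e_C(v)=\sum_{i\in C}\phi_i(v)-v(C)$. The Shapley value lies in the core iff all $e_C$ are nonnegative, and this holds for supermodular $v$ \cite{shapley}.

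\begin{prop}
\label{prop:core}
Let $n\geq4$, let the ground truth $v$ be supermodular, and let the initial opinions be independent samples from $\mathcal N(v,\sigma^2I)$. Let $\hat v=T^*V[0]$, with $\tau_i=\sigma^{-2}$. The Shapley value of $\hat v$ lies in the core of $\hat v$ with probability at least
\[
1-\sum_{\emptyset\neq C\subsetneq N}\exp\Big(-\frac{n\,e_C(v)^2}{9\sigma^2}\Big).
\]
\end{prop}

\begin{proof}
By \eqref{eq:M}, $M$ commutes with every $P_i$. So $\hat v$ is Gaussian with mean $v$ and covariance $M$, whose eigenvalues are at most $3\sigma^2/(2n)$.

For each coalition size, the positive entries of $d_i$ sum to $1/n$ and the negative entries sum to $-1/n$. Hence $\alpha\leq2(n-1)/n^2$, and
\[
\Big\|\sum_{i\in C}d_i\Big\|^2=\frac{\alpha|C|(n-|C|)}{n-1}\leq\frac12.
\]
The gradient of the affine function $e_C$ thus has squared norm at most $(1+2^{-1/2})^2<3$. So $e_C(\hat v)$ has variance at most $9\sigma^2/(2n)$. Apply the Gaussian tail bound and a union bound.
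\end{proof}

\section{Time-invariant opinion exchange}

The weights in Theorem \ref{thm:main} change from step to step. In this section we show that, on undirected networks, the players can repeat one simple update instead. Let $\mathcal G$ be a connected undirected graph with private links, and write $j\sim i$ for adjacency.

\subsection{Discarding the conflict of interest}

A \emph{stationary rule} is a linear rule with constant weights under which honest opinions always converge to a common limit $TV[0]$. It is inclusive if every $T_i$ has rank $m-1$. It is truthful if, for every $K$, its first $K$ steps with settlement rule $T$ form a truthful protocol. In other words, no deviation of finite duration improves the deviator's limiting payoff.

Let $q_{ij}$ be the unit vector along $P_id_j$, with $q_{ij}=0$ if $P_id_j=0$. This is the direction in which the interest of $j$ departs from that of $i$. Let $x_{ij}[k]$ be the message from $j$ to $i$, and consider
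\begin{equation}
\begin{split}
v_i[k+1]&=v_i[k]+\sum_{j\sim i}W_{ij}\big(x_{ij}[k]-v_i[k]\big),\\
W_{ij}&=\frac{\theta}{\tau_i}M^{-1}\big(I-q_{ij}q_{ij}^\top\big)M.
\end{split}\label{eq:rule}
\end{equation}
For the Shapley interests with equal $\tau_i$, the factors $M^{-1}$ and $M$ cancel by \eqref{eq:M}. The rule is then ordinary averaging, except that each listener ignores one direction of her disagreement with each speaker.

\begin{thm}
\label{thm:stationary}
A connected undirected graph with private links admits a truthful inclusive stationary rule iff it is rigid. In that case, for $0<\theta<\min_i\tau_i/\deg(i)$, rule \eqref{eq:rule} is truthful, and honest opinions converge geometrically to $T^*V[0]$.
\end{thm}

\begin{proof}
Suppose such a rule exists, with limit $T$. Honest steps preserve $TV$, so $J_i[k]=T_i$, which has range $d_i^\perp$. Given $z\in Z(N)$, choose $V[0]$ with $T_iv_i[0]=z_i$. Then $TV[0]=0$, so $V[K]\to0$. By Lemma \ref{lem:conserve}, $(T_iv_i[K])_i-z\in F$ for every $K$. Hence $z\in F$, and the network is rigid.

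Conversely, assume rigidity, and scale the interests to unit length. The matrix $P_{ij}=P_i-q_{ij}q_{ij}^\top$ is the orthogonal projection onto $\{d_i,d_j\}^\perp$, and $T_i^*W_{ij}=\theta P_{ij}M$. This is symmetric in $i$ and $j$, so honest steps preserve $T^*V$. It is annihilated by $d_j^\top$, so every step is safe from $T^*$ to $T^*$. By Lemma \ref{lem:safe}, it remains only to prove convergence.

Subtracting a constant profile, assume $T^*V[0]=0$. Write $Mv_i=y_i+a_id_i$ with $y_i\perp d_i$. Then $\sum_i\tau_iy_i=0$ at all times. Since $d_i^\top q_{ij}=0$, the honest step is
\begin{align}
y_i&\leftarrow y_i+\frac{\theta}{\tau_i}\sum_{j\sim i}P_{ij}(y_j-y_i),\label{eq:y}\\
a_i&\leftarrow a_i+\frac{\theta}{\tau_i}\sum_{j\sim i}\big(a_jd_i^\top d_j-a_i+d_i^\top y_j\big).\label{eq:a}
\end{align}
This system is block triangular. Each diagonal block has the form $I-\theta\mathcal L$, where $\mathcal L$ is self-adjoint for the inner product weighted by the $\tau_i$. The quadratic forms of the two operators $\mathcal L$ are
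\[
\mathcal E(y)=\sum_{ij}\|P_{ij}(y_i-y_j)\|^2,\quad\mathcal E'(a)=\sum_{ij}\|a_id_i-a_jd_j\|^2,
\]
with sums over edges. They are at most $2\sum_i\deg(i)\|y_i\|^2$ and $2\sum_i\deg(i)a_i^2$, respectively. So the eigenvalues of $\theta\mathcal L$ lie in $[0,2)$, and we need only exclude zero.

If $\mathcal E(y)=0$, the lines $y_i+\R d_i$ meet along every edge. By rigidity, there is a $w$ with $y_i=P_iw$ for all $i$. Then $0=\sum_i\tau_iy_i=M^{-1}w$, so $y=0$. If $\mathcal E'(a)=0$, all vectors $a_id_i$ are equal because $\mathcal G$ is connected. The interests are not all parallel, so $a=0$. Thus the honest step has spectral radius less than one on $X$.
\end{proof}

Lying forever does not help either. By Lemma \ref{lem:safe}, the quantity $d_j^\top\sum_{i\neq j}T_i^*v_i[k]$ is constant whatever $j$ says. So any opinion to which the other players jointly converge gives $j$ her honest payoff.

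\subsection{Speed of convergence}

Let $\lambda_2(\cdot)$ denote the second smallest Laplacian eigenvalue of a graph, and let $\delta$ and $\Delta$ be the smallest and largest degrees in $\mathcal G$. For $\theta\leq1/(2\Delta)$, ordinary averaging converges with ratio $1-\theta\lambda_2(\mathcal G)$. On well-connected graphs the truthful rule is nearly as fast.

\begin{prop}
\label{prop:speed}
Consider the Shapley interests with $n\geq4$, $\tau_i=1$ and $0<\theta\leq1/(2\Delta)$. The eigenvalues on $X$ of the honest step \eqref{eq:rule} lie in $[0,1-\theta\gamma]$, where $\gamma$ is the smallest of
\[
\lambda_2(\mathcal G),\qquad\min_h\lambda_2(\mathcal G-h)-\frac{2}{n-2},\qquad\frac{n-2}{n-1}\,\delta.
\]
In particular, $\gamma\geq\lambda_2(\mathcal G)-2$.
\end{prop}

\begin{proof}
The upper bounds on $\mathcal E$ and $\mathcal E'$ in the last proof show that the eigenvalues are nonnegative. We now bound the two forms from below. For unit interests, $d_i^\top d_j=-1/(n-1)$, so $\mathcal E'(a)\geq\frac{n-2}{n-1}\delta\sum_ia_i^2$.

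The form $\mathcal E$ splits over $D$ and $D^\perp$. On $D^\perp$ it is the ordinary Laplacian form, and $\sum_iy_i=0$, which gives the first number. Identify $D$ isometrically with the vectors of $\R^n$ that sum to zero, so that $d_i^\perp$ is defined by the vanishing of coordinate $i$. Let $Y_{ih}$ be coordinate $h$ of $y_i$. The matrix $Y$ has zero diagonal, zero row sums and zero column sums. The projection $P_{ij}$ deletes coordinates $i$ and $j$ and subtracts the mean of the rest. Therefore
\[
\|P_{ij}(y_i-y_j)\|^2=\sum_{h\neq i,j}(Y_{ih}-Y_{jh})^2-\frac{(Y_{ij}-Y_{ji})^2}{n-2}.
\]
Sum over edges. For each $h$, the first term gives the Laplacian form of $\mathcal G-h$ at column $h$, which is at least $\lambda_2(\mathcal G-h)\sum_iY_{ih}^2$. The subtracted terms total at most $\frac{2}{n-2}\sum_{i,h}Y_{ih}^2$. This gives the second number.

The last claim follows from Fiedler's inequalities $\lambda_2(\mathcal G-h)\geq\lambda_2(\mathcal G)-1$ and $\lambda_2(\mathcal G)\leq n\delta/(n-1)$ \cite{fiedler}.
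\end{proof}

\section{Real world applications}

The division of equity among founders is the first application proposed in \cite{jiang}. Within our model, Theorems \ref{thm:main} and \ref{thm:shapley} tell an investor how to organize the talks. Three founders cannot rely on one-to-one conversations, and need a channel on which all three are present. Four or more can, provided that the conversations form a strongly connected network, no founder is the only contact between two groups, and the contacts are not just a ring. A 2-connected graph other than a cycle has at least $n+1$ edges, so a one-way ring with one chord uses the fewest private links possible. Equation \eqref{eq:y} also describes what two founders settle when they talk: their exchange concerns only directions that change neither of their own shares. With five equally informed founders, the mean squared error of the shares is $4/3$ of what unconditional honesty would give.

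The second application in \cite{jiang} is legislation. Suppose representatives must agree on several forecasts, and each district's funding is a known linear function of them. Proposition \ref{prop:generic} shows that a highly connected pattern of private contacts may still fail. On the other hand, the proof of Theorem \ref{thm:shapley}(iii) uses only that neighbors have non-parallel interests. Under that assumption, requiring each representative to say the same thing to all her contacts makes any connected undirected network rigid.

\section{Conclusions and Future work}

For linear interests, we characterized the networks on which a differentiable, inclusive protocol can reach consensus truthfully without payments. They are the strongly connected rigid networks. On them, memoryless linear updates compute every impartial pool, including the one that is minimax optimal under isotropic Gaussian noise. For the Shapley value, this gives an explicit answer, within this class of protocols, to the design question of \cite{jiang}.

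Several questions remain. We considered one deviator at a time, and two players may gain by lying on each other's behalf. Our pools are not convex combinations, so widely different opinions can produce a consensus that is not supermodular, or a negative share. It would be useful to know which networks allow truthful consensus with such constraints imposed. Finally, the designer was assumed to know the interests, as she does for the Shapley value. Eliciting them together with the opinions is open.

\end{document}
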